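# Nearly Minimax Optimal Swap Regret for Partial Monitoring

Claude

*Autonomous unpublished manuscript*

## Abstract

This study determines, up to logarithmic factors, the worst-case swap regret of locally observable partial monitoring. For every non-degenerate locally observable game with $k$ actions and at most $m$ feedback symbols per action, we give an algorithm whose expected swap regret after $T$ rounds is $O(mk\sqrt T\log^2k)$. We also construct such a game in which every algorithm suffers $\Omega(\min\{T,mk\sqrt T\}/\log^4k)$. For $m=2$ this game is the multi-armed bandit, so the minimax swap regret of bandits is $\tilde\Theta(k\sqrt T)$ for $T\ge k^2$. For internal regret, the same algorithmic framework achieves $O(mk^{1/4}\sqrt T\log^{7/4}k)$. Both upper bounds hold against adaptive opponents and have high-probability versions. Unlike the earlier $\sqrt T$ guarantees for these notions of regret, they contain no game-dependent constant.

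## 1 Introduction

In partial monitoring (PM), a learner makes repeated decisions and sees only an indirect signal of their consequences (Rustichini, 1999). A game consists of a loss matrix $\mathcal L\in[0,1]^{k\times d}$ and a feedback matrix $\Phi\in\Sigma^{k\times d}$, both known to the learner, where $k\ge2$. In round $t\in[T]$, the opponent selects an outcome $x_t\in[d]$, possibly using the past actions. The learner then draws an action $A_t\in[k]$, incurs the loss $\mathcal L_{A_tx_t}$, and observes only $\sigma_t=\Phi_{A_tx_t}$. We write $m$ for the largest number of distinct symbols in a row of $\Phi$.

We measure performance by the *swap regret* and the *internal regret*,
$$
\mathrm{SR}_T=\max_{\phi:[k]\to[k]}\sum_{t=1}^T\big(\mathcal L_{A_tx_t}-\mathcal L_{\phi(A_t)x_t}\big),\qquad
\mathrm{IR}_T=\max_{a,b\in[k]}\sum_{t:A_t=a}\big(\mathcal L_{ax_t}-\mathcal L_{bx_t}\big).
$$
They satisfy $0\le \mathrm{IR}_T\le\mathrm{SR}_T\le k\,\mathrm{IR}_T$, and they control the speed at which repeated play approaches the set of correlated equilibria (Foster and Vohra, 1997; Hart and Mas-Colell, 2000). Restricting $\phi$ to constant maps gives the usual external regret.

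The nontrivial games with regret of order $\sqrt T$ are the *locally observable* ones (Bartók et al., 2014; Lattimore and Szepesvári, 2019a). Foster and Rakhlin (2012) extended the $\sqrt T$ rate to internal regret, and hence to swap regret. Their analysis converts regret against neighboring actions into regret against all actions. This conversion costs a game-dependent factor that can be arbitrarily large even when $k$ and $d$ are fixed. Lattimore and Szepesvári (2019b, 2020) later removed this factor for external regret.

The optimal dependence of swap regret on the size of the game has remained unclear. To our knowledge, this is so even for bandits, where the upper bound is of order $k\sqrt T$ and the lower bound $\Omega(\sqrt{kT\log k})$ is inherited from full information (Stoltz, 2005; Ito, 2020).

**Table 1.** Regret bounds for large $T$, with logarithmic factors omitted. The constant $C_{\mathcal G}$ depends on the game. The lower bounds for locally observable games are for the worst game with given $k$ and $m$.

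| games | reference | type | swap | internal |
|---|---|---|---|---|
| bandits | Stoltz (2005); Ito (2020) | upper | $k\sqrt T$ | – |
| | Blum and Mansour (2007); Ito (2020) | lower | $\sqrt{kT}$ | – |
| | **Theorem 9** | lower | $k\sqrt T$ | – |
| locally observable | Foster and Rakhlin (2012) | upper | $C_{\mathcal G}\sqrt T$ | $C_{\mathcal G}\sqrt T$ |
| | **Theorem 5** | upper | $mk\sqrt T$ | $mk^{1/4}\sqrt T$ |
| | **Theorem 9** | lower | $mk\sqrt T$ | $m\sqrt T$ |

### 1.1 Contribution of This Study

We show that the worst-case swap regret of non-degenerate locally observable games is $mk\sqrt T$ for $T\ge m^2k^2$, up to powers of $\log k$. The upper bound is attained by solving one convex program of polynomial size in each round. The lower bound uses an oblivious opponent. Its special case $m=2$ closes the $\sqrt k$ gap for bandits up to logarithmic factors.

We also prove an internal regret bound of $\tilde O(mk^{1/4}\sqrt T)$. We do not know whether the exponent $1/4$ is optimal. No attempt is made to optimize the universal constants, which are large.

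### 1.2 Technical Summary

The algorithm uses *exploration by optimization* (Lattimore and Szepesvári, 2020). By duality, its regret is controlled by a one-round Bayesian problem. In that problem we must show that, whenever knowing the comparator would be valuable, some inexpensive actions reveal information about it.

Existing analyses add up estimation errors along a path of neighboring actions and charge every edge the same amount. We charge an edge in proportion to its *length*, the distance between its two loss vectors. We then show that if two outcome distributions have no common near-optimal action, their expected losses must differ steeply across some edges. The main tool is a perturbation lemma proved using effective resistances. The steepest edge gives the swap regret bound, and a sum over many steep edges gives the internal regret bound.

For the lower bound, we would like to run $\Theta(k)$ independent bandit problems one after another. This alone fails, because a learner that always plays the same distribution prevents a swap map from distinguishing the phases. We therefore use a randomly pruned tree, as in Dagan et al. (2024) and Peng and Rubinstein (2024), to force a different action in each phase. The swap map then sends that action to the hidden best arm of its phase.

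### 1.3 Related Work

Blum and Mansour (2007) reduced swap regret to external regret by maintaining one learner per action, and our algorithm likewise maintains one distribution per action. Ito (2020) established the tight full-information lower bound and an efficient reduction for bandits. Dagan et al. (2024) and Peng and Rubinstein (2024) studied large action sets, and their tree constructions give lower bounds under full information.

In PM, Cesa-Bianchi et al. (2006) obtained internal regret of order $T^{2/3}$. Lattimore and Szepesvári (2019a) revisited the algorithm of Foster and Rakhlin (2012), corrected its localization argument, and showed that linear dependence on the number of symbols is unavoidable. Exploration by optimization attains external regret $O(mk^{3/2}\sqrt{T\log k})$ (Lattimore and Szepesvári, 2020). Its duality with information ratios is due to Lattimore and György (2021), and its high-probability form is due to Foster et al. (2022). Section 3 adapts these arguments. The information ratio in the existing analyses is of order $m^2k^3$, which corresponds to swap regret $\tilde O(mk^2\sqrt T)$.

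## 2 Background

**Notation.** Let $\mathcal P_d$ be the set of probability vectors in $\mathbb R^d$, and let $\ell_a$ be row $a$ of $\mathcal L$. For $\nu\in\mathcal P_d$, let $S_a\nu$ be the law of $\Phi_{ax}$ when $x\sim\nu$. The map $S_a$ is linear. We put $\Lambda=\log(2k+1)$. The symbols $\lesssim$ and $\gtrsim$ hide only universal constants.

**Partial Monitoring.** Let $V(\nu)=\min_a\langle\ell_a,\nu\rangle$. The *cell* of action $a$ is $\mathcal C_a=\{\nu\in\mathcal P_d:\langle\ell_a,\nu\rangle=V(\nu)\}$. An action is *Pareto optimal* if its cell has dimension $d-1$. We denote the set of these actions by $\Pi$, and their cells cover $\mathcal P_d$. Two actions $a,b\in\Pi$ are *neighbors* if $\dim(\mathcal C_a\cap\mathcal C_b)=d-2$, in which case $\{a,b\}$ is called an *edge*.

Throughout, the game is *non-degenerate*: every nonempty cell has dimension $d-1$, and the rows of $\mathcal L$ are distinct. It is also *locally observable*: for every edge $\{a,b\}$ there are functions $w,w':\Sigma\to\mathbb R$ such that
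$$
w(\Phi_{ax})-w'(\Phi_{bx})=\mathcal L_{ax}-\mathcal L_{bx}\quad\text{for all }x\in[d].\tag{1}
$$

**Gaps and Slopes.** The *gap vector* $\Delta^\nu\in\mathbb R^\Pi$ has entries $\Delta^\nu_a=\langle\ell_a,\nu\rangle-V(\nu)$. For an edge $e=\{a,b\}$, define its length and slope by
$$
\operatorname{len}(e)=\|\ell_a-\ell_b\|_\infty\in(0,1],\qquad
\operatorname{sl}_e(\nu,\nu')=\frac{|\langle\ell_a-\ell_b,\nu-\nu'\rangle|}{\operatorname{len}(e)}.
$$
For $g\in\mathbb R^\Pi$, we write $g_e=\max\{g_a,g_b\}$.

The first lemma below is known (Bartók et al., 2014; Lattimore and Szepesvári, 2019b). The second is the estimator bound of Lattimore and Szepesvári (2019a), with the length of the edge retained. Appendix A contains all proofs not given in the main text.

**Lemma 1.** *Let $\nu\in\mathcal P_d$.*

*(a) Every $a\in\Pi$ with $\Delta^\nu_a>0$ has a neighbor $b$ with $\Delta_b^\nu<\Delta_a^\nu$.*

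*(b) There is $a_0\in\Pi$ with $\Delta^\nu_{a_0}=0$ that can be reached from every $a\in\Pi$ by a simple path of edges along which $\Delta^\nu$ is non-increasing.*

**Lemma 2.** *Every edge $e=\{a,b\}$ satisfies*
$$
\operatorname{sl}_e(\nu,\nu')\le m\big(\|S_a(\nu-\nu')\|_1+\|S_b(\nu-\nu')\|_1\big).
$$

**Value and Information.** Let $X\sim\nu$ be a random outcome and $Z$ a finitely valued random variable. Let $\nu_z$ be the law of $X$ given $Z=z$. Define
$$
R(Z)=V(\nu)-\sum_z\mathbb P(Z=z)V(\nu_z),\qquad
I_a(Z)=\sum_z\mathbb P(Z=z)\,\|S_a(\nu_z-\nu)\|_1^2 .
$$
The first quantity is the value of knowing $Z$. The second measures how much action $a$ reveals about $Z$. If $\Delta^\nu_{a_0}=0$, then
$$
R(Z)=\sum_z\mathbb P(Z=z)\,\Delta^{\nu_z}_{a_0}.\tag{2}
$$
By concavity of $V$ and convexity of $\|\cdot\|_1^2$, neither quantity increases when $Z$ is replaced by a function of $Z$.

## 3 Exploration by Optimization

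We treat both regrets together. Comparators are maps $\phi_\theta$ indexed by $\theta\in\Theta=\Theta_1\times\dots\times\Theta_n$.

- For swap regret, $n=k$, $\Theta_i=[k]$, and $\phi_\theta(a)=\theta_a$.
- For internal regret, $n=1$ and $\Theta_1=[k]^2$. The map $\phi_{(a,b)}$ sends $a$ to $b$ and fixes all other actions.

The learner maintains a positive distribution $q_i$ on each $\Theta_i$. In every round it chooses a positive $p\in\mathcal P_k$. It also chooses positive distributions $\psi_i(\cdot\mid a,\sigma)$ on $\Theta_i$, which specify the next $q_i$ after each possible observation. For a parameter $\gamma>0$, the objective is
$$
\Omega_q(p,\psi;x,\theta)=\sum_{a=1}^kp_a\left[\mathcal L_{ax}-\mathcal L_{\phi_\theta(a)x}+\gamma\sum_{i=1}^n\left(\sqrt{\frac{q_i(\theta_i)}{\psi_i(\theta_i\mid a,\Phi_{ax})}}-1\right)\right].
$$

> **Algorithm 1:** Exploration by optimization for swap and internal regret
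>
> **input:** $\gamma$ and $T$. Let each $q_{1,i}$ be uniform on $\Theta_i$.
>
> **for** $t=1,\dots,T$:
> 1. Find $(p_t,\psi_t)$ minimizing $\max_{x,\theta}\Omega_{q_t}(p,\psi;x,\theta)$ up to an additive error $1/T$.
> 2. Draw $A_t\sim p_t$ and observe $\sigma_t$.
> 3. Set $q_{t+1,i}=\psi_{t,i}(\cdot\mid A_t,\sigma_t)$ for every $i$.

Change variables to $G_i(z\mid a,\sigma)=p_a\psi_i(z\mid a,\sigma)$. The constraints are then linear, and $\Omega_q$ is convex in $(p,G)$ because $p^{3/2}G^{-1/2}$ is the perspective of $G^{-1/2}$. There are $O(mk^3)$ variables. For swap regret the maximum over $\theta$ separates across coordinates, so the objective can be evaluated in polynomial time.

Let $\operatorname{opt}(\gamma)=\sup_q\inf_{p,\psi}\max_{x,\theta}\Omega_q(p,\psi;x,\theta)$. The next two lemmas reduce the regret analysis to a one-round problem.

**Lemma 3.** *Let $\delta\in(0,1)$ and $\iota=\log(2k^3/\delta)$. With probability at least $1-\delta$, the regret of Algorithm 1 against every $\phi_\theta$ is at most*
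$$
T\operatorname{opt}(\gamma)+\gamma n\iota+\sqrt{2nT\iota}+1.
$$

**Lemma 4.** *For a joint law of $(X,\theta)$ on $[d]\times\Theta$, put $\operatorname{reg}_a=\mathbb E[\mathcal L_{aX}-\mathcal L_{\phi_\theta(a)X}]$. Then*
$$
\operatorname{opt}(\gamma)\le\sup_{\text{laws of }(X,\theta)}\ \min_{a\in\Pi}\Big[\operatorname{reg}_a-\frac\gamma8\sum_{i=1}^nI_a(\theta_i)\Big].
$$

## 4 Regret Upper Bounds

This section bounds the regret of Algorithm 1. For a sufficiently large universal constant $C\ge1$, let
$$
\Gamma_{\rm sw}=Cm^2k\Lambda^3,\qquad\Gamma_{\rm in}=Cm^2\sqrt k\,\Lambda^{5/2}.
$$

### 4.1 Regret Analysis

**Theorem 5.** *Consider a non-degenerate locally observable game and an adaptive opponent. Run Algorithm 1 with $\gamma=\sqrt{\Gamma T/(n\Lambda)}$, where $\Gamma=\Gamma_{\rm sw}$ for swap regret and $\Gamma=\Gamma_{\rm in}$ for internal regret. For every $\delta\in(0,1)$, the respective versions satisfy, with probability at least $1-\delta$,*
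$$
\mathrm{SR}_T\lesssim mk\sqrt T\,\log(k)\log(k/\delta),\qquad
\mathrm{IR}_T\lesssim mk^{1/4}\sqrt T\,\log^{3/4}(k)\log(k/\delta).
$$
*In particular, $\mathbb E[\mathrm{SR}_T]\lesssim mk\sqrt T\log^2k$ and $\mathbb E[\mathrm{IR}_T]\lesssim mk^{1/4}\sqrt T\log^{7/4}k$.*

Neither bound depends on the number of outcomes or on the shapes of the cells. Both follow from the next proposition, which is proved in Section 4.2.

**Proposition 6.** *Let $X\sim\nu$ and suppose that $R=R(Z)>0$. Then*
$$
\max_{a\in\Pi}\frac{I_a(Z)}{R+\Delta^\nu_a}\ge\frac R{\Gamma_{\rm sw}},\qquad
\sum_{a\in\Pi}\frac{I_a(Z)}{R+\Delta^\nu_a}\ge\frac R{\Gamma_{\rm in}}.
$$

**Proof of Theorem 5.** We show that $\operatorname{opt}(\gamma)\le32\Gamma/\gamma$. Lemma 3 then gives the high-probability bounds, and integrating the tails gives the bounds in expectation.

Fix a law of $(X,\theta)$ in Lemma 4. Let $\nu$ be the law of $X$, put $\Delta=\Delta^\nu$, and take $a_0$ from Lemma 1(b). Whenever $\phi_\theta(a)$ is a function of $Z$, we have
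$$
\operatorname{reg}_a\le\Delta_a+R(Z).\tag{3}
$$

**[Swap regret]** Choose $i$ maximizing $R(\theta_i)$ and call the maximum $R$. By (3), $\operatorname{reg}_a\le R+\Delta_a$ for all $a\in\Pi$. If $R\le8\Gamma/\gamma$, the action $a_0$ gives the claim. Otherwise, Proposition 6 provides an action $a$ with
$$
\frac\gamma8I_a(\theta_i)\ge R+\Delta_a\ge\operatorname{reg}_a,
$$
so the minimum in Lemma 4 is nonpositive.

**[Internal regret]** Put $R=R(\theta)$, $I_a=I_a(\theta)$, and $Q_{ab}=\mathbb P(\theta=(a,b))$. Let $\nu_{ab}$ be the corresponding conditional law of $X$. If $R\le32\Gamma/\gamma$, we again use $a_0$.

Otherwise, consider the weights $w_a=1/(R+\Delta_a)$ on $\Pi$. Inverse-gap weights go back to Abe and Long (1999) and were used in PM by Balagopalan et al. (2026). For $a\in\Pi$,
$$
\operatorname{reg}_a=\sum_bQ_{ab}\langle\ell_a-\ell_b,\nu_{ab}\rangle
\le\sum_bQ_{ab}\Big[\Delta^{\nu_{ab}}_{a_0}+\Delta_a+\langle\ell_a-\ell_{a_0},\nu_{ab}-\nu\rangle\Big].
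$$
Multiply by $w_a$ and sum over $a\in\Pi$. The first term contributes at most $1$, by (2) and $w_a\le1/R$. The second contributes at most $1$, since $w_a\Delta_a\le1$.

For the third term, apply Lemma 2 along the path from $a$ to $a_0$. Every action $c$ on this path has $w_c\ge w_a$, so
$$
w_a\langle\ell_a-\ell_{a_0},\nu_{ab}-\nu\rangle\le2m\sum_{c\in\Pi}w_c\|S_c(\nu_{ab}-\nu)\|_1 .
$$
By Jensen's inequality, the third term therefore contributes at most
$$
2m\sum_cw_c\sqrt{I_c}\le\sum_cw_c\Big(\frac{\gamma I_c}{16}+\frac{16m^2}\gamma\Big).
$$
Combining the three contributions gives
$$
\sum_aw_a\Big(\operatorname{reg}_a-\frac\gamma8I_a\Big)\le2-\frac\gamma{16}\sum_aw_aI_a+\frac{16m^2}\gamma\sum_aw_a .
$$
Proposition 6 gives $\sum_aw_aI_a\ge R/\Gamma>32/\gamma$. Hence some action has $\operatorname{reg}_a-\gamma I_a/8\le16m^2/\gamma\le32\Gamma/\gamma$. ∎

### 4.2 Information Analysis

We prove Proposition 6 from two lemmas. The first merges values of $Z$ until the resulting groups disagree about which actions are good.

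**Lemma 7.** *If $R=R(Z)>0$, there is a function of $Z$ taking $N\in\{2,\dots,k\}$ values whose probabilities $\pi_j>0$ and conditional outcome laws $\nu_j$ satisfy*
$$
\pi_i\Delta^{\nu_i}_a+\pi_j\Delta^{\nu_j}_a\ge\frac R{N\Lambda}\quad\text{for all }a\in\Pi\text{ and }i\ne j.
$$

The second lemma is the geometric core of the analysis. It turns such a disagreement into steep edges. The bound depends only on the number of actions that are near-optimal for one of the two distributions.

**Lemma 8.** *Let $f=\Delta^\nu$, $g=\Delta^{\nu'}$, and $0<s\le r\le B$. Put $A=\{a\in\Pi:f_a<r\}$ and $K=32|A|\log(2|A|+1)$. Suppose that $g_a\ge s$ for all $a\in A$, and that $\max\{f_{a_0},g_{a_0}\}\le B$ for some $a_0\in\Pi$. Then there is a set $E$ of edges, with each action in at most two of them, such that*
$$
\kappa_e=\frac{\operatorname{sl}_e(\nu,\nu')^2}{s+(r/B)g_e}
\qquad\text{satisfies}\qquad
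\max_{e\in E}\kappa_e\gtrsim\frac rK,\qquad\sum_{e\in E}\kappa_e\gtrsim\frac r{\sqrt K}.
$$

**Proof of Proposition 6.** Take the groups of Lemma 7. Write $\Delta=\Delta^\nu$ and $\Delta^j=\Delta^{\nu_j}$, and fix $a_0\in\Pi$ with $\Delta_{a_0}=0$.

**[Selecting pairs of groups]** Define
$$
r_j=\frac R{2N\Lambda\pi_j},\qquad A_j=\{a\in\Pi:\Delta^j_a<r_j\}.
$$
The sets $A_j$ are disjoint by Lemma 7. Also $\sum_j\pi_j\Delta^j_{a_0}\le R$, by (2) and the monotonicity of $R(\cdot)$. Call $j$ *good* if
$$
\pi_j\le6/N,\qquad|A_j|\le6k/N,\qquad\pi_j\Delta^j_{a_0}\le6R/N .
$$
Each condition fails for fewer than $N/6$ indices. Thus more than $N/2\ge1$ indices are good, and we can form at least $N/6$ disjoint pairs of good indices. Every good $j$ satisfies
$$
R\le12\Lambda r_j,\qquad\Delta^j_{a_0}\le12\Lambda r_j.\tag{4}
$$

**[Applying Lemma 8 to one pair]** Fix a pair $(i,j)$ with $\pi_j\le\pi_i$, so that $r_j\ge r_i$, and put $s=r_i/8$. We choose an index $h\in\{i,j\}$ and a distribution $\nu'$ as follows, writing $g=\Delta^{\nu'}$.

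*Case 1: every $a$ with $\Delta^i_a<r_i/2$ has $\Delta_a\ge r_i/4$.* Take $h=i$ and $\nu'=\nu$, so that $g=\Delta$.

*Case 2: some $a$ has $\Delta^i_a<r_i/2$ and $\Delta_a<r_i/4$.* Take $h=j$ and $\nu'=(\nu_i+\nu)/2$. Then $g=(\Delta^i+\Delta)/2-\beta$ for a constant $\beta\in[0,3s]$. On $A_j$ we have $\Delta^i\ge r_i=8s$, and hence $g\ge s$. By (4), $g_{a_0}\le6\Lambda r_i$.

In both cases, Lemma 8 applies to $(\nu_h,\nu')$ with $r=r_h/2$ and $B=12\Lambda r_h$. Its parameters satisfy
$$
\frac rB=\frac1{24\Lambda},\qquad\pi_hr=\frac R{4N\Lambda},\qquad K\le\frac{192k\Lambda}N.\tag{5}
$$
In both cases we also have $\Delta\le2g+6s$. Since $R\le96\Lambda s$ by (4), every endpoint $a$ of an edge $e$ satisfies
$$
R+\Delta_a\le102\Lambda\big(s+(r/B)g_e\big).\tag{6}
$$

**[Converting slopes to information]** Let
$$
I^{ij}_a=\pi_i\|S_a(\nu_i-\nu)\|_1^2+\pi_j\|S_a(\nu_j-\nu)\|_1^2 .
$$
In both cases $\pi_h\|S_a(\nu_h-\nu')\|_1^2\le2I_a^{ij}$, where Case 2 uses the triangle inequality and $\pi_j\le\pi_i$. Lemma 2 then gives $\pi_h\operatorname{sl}_e(\nu_h,\nu')^2\le4m^2\sum_{a\in e}I^{ij}_a$. By (6),
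$$
\sum_{a\in e}\frac{I^{ij}_a}{R+\Delta_a}\ge\frac{\pi_h\kappa_e}{408m^2\Lambda}.
$$
Each action lies in at most two edges of $E$. Lemma 8 and (5) therefore yield
$$
\max_a\frac{I^{ij}_a}{R+\Delta_a}\gtrsim\frac R{m^2k\Lambda^3},\qquad
\sum_a\frac{I^{ij}_a}{R+\Delta_a}\gtrsim\frac R{m^2\sqrt{kN}\,\Lambda^{5/2}}.
$$
The sum of $I^{ij}_a$ over the disjoint pairs is at most $I_a(Z)$. The first claim follows from any one pair. The second follows by summing over the at least $N/6$ pairs. ∎

## 5 Regret Lower Bound

This section shows that the swap regret bound of Theorem 5 is optimal up to logarithmic factors.

### 5.1 Hard Instance

For $m\ge2$, let $\mathcal G_{k,m}$ be the game with outcomes $(y,z)\in\{0,1\}^k\times[m-1]$ and
$$
\mathcal L_{a,(y,z)}=y_a,\qquad\Phi_{a,(y,z)}=y_a+z\in[m].
$$
Every action is uniquely optimal for some outcome, so the game is non-degenerate. It satisfies (1) with $w(\sigma)=w'(\sigma)=\sigma$. The game $\mathcal G_{k,2}$ is the $k$-armed bandit with binary losses.

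Assume $T\ge k\ge512$, and put
$$
h=\lfloor\log_2(k/2)\rfloor\ge8,\qquad n=2^h,\qquad\tau=\lfloor T/n\rfloor,\qquad
\varepsilon=\frac{\min\{1,mn/\sqrt T\}}{128(h+2)^2}.
$$
Identify actions $1,\dots,n$ with the leaves of a complete binary tree of height $h$, from left to right. Call the other $k-n\ge n$ actions *candidates*. Let $\operatorname{ht}(i,j)$ be the height of the lowest common ancestor of leaves $i$ and $j$, with $\operatorname{ht}(i,i)=0$.

Before play, the opponent makes the following independent choices. It *cuts* each internal node with probability $1/(2h)$. For each leaf $i$, it draws a uniformly random candidate $b_i$. A leaf is *live* unless it lies in the right subtree of a cut node.

The first $n\tau$ rounds are divided into $n$ phases of length $\tau$, and phase $i$ is live if leaf $i$ is live. Outside the live phases, the outcome is $(y,z)=(0,1)$. In each round of a live phase $i$, the coordinates $y_a$ are independent Bernoulli variables with the following means.

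| action | mean loss | count |
|---|---|---|
| leaf $j<i$ | $1$ | $N_-$ |
| leaf $i$ | $1/2$ | $N_0$ |
| leaf $j>i$ | $1/2+\varepsilon\operatorname{ht}(i,j)$ | $N_+$ |
| candidate other than $b_i$ | $1/2+(h+1)\varepsilon$ | $N_c$ |
| $b_i$ | $1/2-\varepsilon$ | $N_*$ |

The last column names the expected number of plays of each type, summed over all live phases. The offset $z$ is drawn independently in each such round, with probability $\omega_z\propto\min\{z,m-z\}^2$.

### 5.2 Regret Analysis for the Hard Instance

**Theorem 9.** *Let $m\ge2$ and $T\ge k\ge512$. For every algorithm in $\mathcal G_{k,m}$, there is a fixed sequence of outcomes on which*
$$
\mathbb E[\mathrm{SR}_T]\gtrsim\frac{\min\{T,\,mk\sqrt T\}}{\log^4k}.
$$

Since $\mathrm{SR}_T\le k\,\mathrm{IR}_T$, this also gives the internal regret lower bound in Table 1. The factor $m$ comes from the offset, through the next lemma.

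**Lemma 10.** *Let $P_\alpha$ be the law of $y+z$ for independent $y\sim\mathrm{Bernoulli}(\alpha)$ and $z\sim\omega$. For $\alpha,\alpha'\in[1/4,3/4]$, we have $\mathrm{KL}(P_\alpha\|P_{\alpha'})\le128(\alpha-\alpha')^2/m^2$.*

**Proof of Theorem 9.** Let $\bar S$ be the expected swap regret against the random opponent above. The opponent is oblivious, so it suffices to bound $\bar S$ from below.

Let $\phi$ be any map determined by the cuts and by $(b_i)_i$. Given these choices and the past, the outcome in round $t$ is independent of $A_t$. Hence $\bar S$ is at least the expected total gain of $\phi$ computed from the mean losses. We use three such maps, each of which fixes the actions that are not mentioned.

**[Playing future leaves]** Send each leaf $j$ to the last live leaf $\phi(j)\le j$. This is well defined because leaf $1$ is always live. Consider a play of $j$ in a live phase $i$. If $j\le i$, the gain is zero. If $j>i$, then $i\le\phi(j)\le j$, so $\operatorname{ht}(i,\phi(j))\le\operatorname{ht}(i,j)$ and the gain is nonnegative.

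In the latter case, let $v$ be the lowest common ancestor of $i$ and $j$. If $v$ is cut, then $\phi(j)$ lies in the left subtree of $v$, and the gain is at least $\varepsilon$. Whether $v$ is cut affects only phases after $i$. It is therefore independent of the event that phase $i$ is live and $j$ is played in the given round. Thus
$$
\bar S\ge\frac\varepsilon{2h}N_+.\tag{7}
$$

**[Playing current or past leaves]** Send each leaf $j$ to $b_j$. In a live phase $i$, the gain is $\varepsilon$ if $j=i$. It is at least $1/2-(h+1)\varepsilon\ge\varepsilon$ if $j<i$, and at least $-h\varepsilon$ if $j>i$. Thus
$$
\bar S\ge\varepsilon(N_0+N_-)-h\varepsilon N_+.\tag{8}
$$

**[Playing candidates]** Send every candidate to leaf $n$, whose mean loss in a live phase is at most $1/2+h\varepsilon$. This gives
$$
\bar S\ge\varepsilon N_c-(h+1)\varepsilon N_*.\tag{9}
$$

**[Finding the hidden candidate]** We bound $N_*$ by the argument of Auer et al. (2002). Condition on the cuts and on the history before a live phase $i$. The candidate $b_i$ is still uniform. Let $\mathbb P_b$ be the law of the actions and observations in this phase when $b_i=b$. Let $\mathbb P_0$ be their law when every candidate has mean loss $1/2+(h+1)\varepsilon$.

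Let $T_b$ be the number of plays of $b$ in the phase. The chain rule for relative entropy, Lemma 10, and Pinsker's inequality give
$$
\mathbb E_b[T_b]\le\mathbb E_0[T_b]+\frac{8(h+2)\varepsilon\tau}m\sqrt{\mathbb E_0[T_b]}.
$$
The average of $\mathbb E_0[T_b]$ over the candidates is at most $\tau/n\le T/n^2$. Averaging over $b$ and summing over the phases, we obtain
$$
N_*\le\frac Tn+\frac{8(h+2)\varepsilon T\sqrt T}{mn}\le\frac T{8(h+2)},\tag{10}
$$
where the last step uses $n\ge16(h+2)$ and the definition of $\varepsilon$.

**[Combining the bounds]** Each leaf is live with probability at least $(1-1/(2h))^h\ge1/2$, and $n\tau\ge T/2$. By (7)–(10),
$$
\frac T4\le N_-+N_0+N_++N_c+N_*\le(2h^2+2h+2)\frac{\bar S}\varepsilon+(h+2)N_*\le(2h^2+2h+2)\frac{\bar S}\varepsilon+\frac T8 .
$$
Hence $\bar S\gtrsim\varepsilon T/h^2$. The theorem follows because $n>k/4$. ∎

## Appendix A. Omitted Proofs

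### A.1 Proof of Lemma 1

(a) Choose $\zeta$ in the relative interior of $\mathcal C_a$ at which $a$ is uniquely optimal. We also require that $\zeta$ avoid the affine hull of $\{\nu\}\cup(\mathcal C_a\cap\mathcal C_b)$ for every non-neighbor $b\in\Pi\setminus\{a\}$. This is possible because these hulls have dimension at most $d-2$.

Let $\xi\ne\nu$ be the last point of $\mathcal C_a$ on the segment from $\zeta$ to $\nu$. The cells of $\Pi$ are closed and cover $\mathcal P_d$, so $\xi\in\mathcal C_b$ for some $b\in\Pi\setminus\{a\}$. By the choice of $\zeta$, this $b$ is a neighbor of $a$. The function $\langle\ell_a-\ell_b,\cdot\rangle$ is negative at $\zeta$ and zero at $\xi$, so it is positive at $\nu$.

(b) Approximate $\nu$ by a sequence of distributions under which the actions in $\Pi$ have distinct expected losses. For each of them, (a) gives a spanning tree directed toward the optimal action, along which the loss decreases. One tree occurs infinitely often, and it has the required property in the limit. ∎

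### A.2 Proof of Lemma 2

Form a bipartite graph on the symbols of row $a$ and the symbols of row $b$, joining $\Phi_{ax}$ to $\Phi_{bx}$ for every $x$. Label its two sides by the functions $w$ and $w'$ of (1). Adjacent labels differ by at most $\operatorname{len}(e)$, and each connected component has at most $2m$ vertices.

Subtracting a constant from all labels in a component preserves (1). We may therefore assume that every label has absolute value at most $m\operatorname{len}(e)$. The claim follows from
$$
\langle\ell_a-\ell_b,\nu-\nu'\rangle=\langle w,S_a(\nu-\nu')\rangle-\langle w',S_b(\nu-\nu')\rangle.\qquad∎
$$

### A.3 Proof of Lemma 3

Fix $i$ and $z\in\Theta_i$. Let $Y_t=\sqrt{q_{t,i}(z)/q_{t+1,i}(z)}$, and let $\bar Y_t$ be its conditional mean given the past and $x_t$. The product $\prod_t(Y_t/\bar Y_t)$ has mean one.

There are $k^2$ pairs $(i,z)$. By Markov's inequality, with probability at least $1-\delta/2$ all these products are at most $2k^2/\delta$. Since $\prod_tY_t\ge\sqrt{q_{1,i}(z)}\ge1/k$, on this event
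$$
\sum_t(1-\bar Y_t)\le-\sum_t\log\bar Y_t\le\iota .
$$
Summing the inequality $\Omega_{q_t}(p_t,\psi_t;x_t,\theta)\le\operatorname{opt}(\gamma)+1/T$ over $t$ now gives, for every $\theta$,
$$
\sum_t\sum_ap_{t,a}\big(\mathcal L_{ax_t}-\mathcal L_{\phi_\theta(a)x_t}\big)\le T\operatorname{opt}(\gamma)+1+\gamma n\iota .
$$
Finally, apply the Azuma–Hoeffding inequality and a union bound over $\Theta$. With probability at least $1-\delta/2$, the realized regret against every $\phi_\theta$ exceeds the left-hand side by at most $\sqrt{2T\log(2|\Theta|/\delta)}\le\sqrt{2nT\iota}$. ∎

### A.4 Proof of Lemma 4

Fix $q$. The expectation of $\Omega_q$ is convex and continuous in $(p,G)$. It is linear in the law of $(X,\theta)$, which ranges over a compact simplex. By Sion's minimax theorem, we may fix this law before choosing $(p,\psi)$.

Fix $a$ and $i$, and write $P$ for the joint law of $(\theta_i,\Phi_{aX})$. For $\epsilon\in(0,1)$, take $\psi_i(z\mid a,\sigma)=(1-\epsilon)P(z\mid\sigma)+\epsilon q_i(z)$, using $q_i$ when $P(\sigma)=0$. Then
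$$
\sqrt{1-\epsilon}\ \mathbb E\sqrt{\frac{q_i(\theta_i)}{\psi_i(\theta_i\mid a,\Phi_{aX})}}
\le\sum_z\sqrt{q_i(z)P(z)}\;\beta_z\le\Big(\sum_zP(z)\beta_z^2\Big)^{1/2},
$$
where $\beta_z=\sum_\sigma\sqrt{P(\sigma\mid z)P(\sigma)}$ and the last step is the Cauchy–Schwarz inequality.

Le Cam's inequality gives $\beta_z^2\le1-\|P(\cdot\mid z)-P(\cdot)\|_1^2/4$. Hence the right-hand side is at most $\sqrt{1-I_a(\theta_i)/4}\le1-I_a(\theta_i)/8$. Now let $\epsilon\to0$, and let $p$ tend to the point mass at the minimizing action. ∎

### A.5 Proof of Lemma 7

First group the values $z$ according to a chosen optimal action for $\nu_z$. This leaves at most $k$ groups. It does not change $R$, because $V$ is linear on each cell.

Merging two groups $i$ and $j$ lowers the value $R(\cdot)$ by exactly
$$
\min_{a\in\Pi}\big(\pi_i\Delta_a^{\nu_i}+\pi_j\Delta_a^{\nu_j}\big).
$$
Repeatedly merge the pair for which this quantity is smallest, until one group remains. The decrements sum to $R$, and $\sum_{N=2}^k1/N\le\Lambda$. Hence at some stage with $N\ge2$ groups, the smallest decrement is at least $R/(N\Lambda)$. ∎

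### A.6 Proof of Lemma 8

We begin with a perturbation lemma, which can be viewed as a finite and quantitative analogue of the variational principle of Stegall (1978). The trace identity in its proof is the theorem of Foster (1949) on effective resistances.

**Lemma 11.** *Let $U$ be a nonempty finite set, and let $Y\subset[0,1]^U$ be nonempty, compact and convex. Put $\rho_{ab}=\max_{y\in Y}|y_a-y_b|$. Let $w_a>0$ satisfy $\sum_{a\in U}w_a\le1$. Then there are $a\in U$ and $y\in Y$ such that*
$$
y_b-y_a\ge\tfrac12\min\{w_a,w_b\}\rho_{ab}^2\quad\text{for all }b\in U.
$$

**Proof.** Write $c_{ab}=\frac12\min\{w_a,w_b\}\rho_{ab}^2$ and suppose that the claim fails. By the minimax theorem, each $a$ then has a distribution $P(a,\cdot)$ on $U$ such that
$$
\sum_bP(a,b)(y_b-y_a)<\sum_bP(a,b)c_{ab}\quad\text{for all }y\in Y.\tag{11}
$$
Let $\pi$ be a stationary distribution of $P$. Put $\alpha_{ab}=\pi_aP(a,b)$ and $J=2\sum_{a,b}\alpha_{ab}c_{ab}$. Averaging (11) under $\pi$ shows that $J>0$. By stationarity and (11), every $y\in Y$ satisfies
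$$
\sum_{a,b}\alpha_{ab}(y_a-y_b)^2=2\sum_a\pi_a(1-y_a)\sum_bP(a,b)(y_b-y_a)\le J.\tag{12}
$$

For a nonempty $W\subset U$, consider the Laplacian $\mathbf L=\sum_{a,b\in W}\alpha_{ab}\chi_{ab}\chi_{ab}^\top$, where $\chi_{ab}$ is the difference of the unit vectors at $a$ and $b$. If $a,b\in W$ and $\alpha_{ab}>0$, then $\chi_{ab}$ lies in the range of $\mathbf L$. The Cauchy–Schwarz inequality and (12) then give $\rho_{ab}^2\le J\chi_{ab}^\top\mathbf L^+\chi_{ab}$, where $\mathbf L^+$ is the pseudoinverse. Consequently,
$$
\sum_{a,b\in W}\alpha_{ab}\rho_{ab}^2\le J\operatorname{tr}(\mathbf L^+\mathbf L)\le J(|W|-1).
$$
Apply this to $W=\{a:w_a>\xi\}$ and integrate over $0<\xi<\max_aw_a$. The left-hand side integrates to $J$. We obtain $J\le J(\sum_aw_a-\max_aw_a)<J$, a contradiction. ∎

The next lemma produces the steep edges.

**Lemma 12.** *Let $f=\Delta^\nu$, $g=\Delta^{\nu'}$, and $0<s\le r$. Define $A$ and $K$ as in Lemma 8, and let $M=\min\{g_a:f_a\le r/4\}$. Suppose that $g\ge s$ on $A$, or that $M\ge2r$. Then there are a set $E$ of edges, with each action in at most two of them, and numbers $t_e\ge s/5$ such that $g_e\le6\max\{1,M/r\}\,t_e$ for all $e\in E$, and*
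$$
\max_{e\in E}\frac{\operatorname{sl}_e(\nu,\nu')^2}{t_e}\ge\frac r{25K},\qquad
\sum_{e\in E}\frac{\operatorname{sl}_e(\nu,\nu')^2}{t_e}\ge\frac r{96\sqrt K}.
$$

**Proof.** Put $u=g-f$. The slope of an edge $e=\{a,b\}$ is then $\operatorname{sl}_e=|u_a-u_b|/\operatorname{len}(e)$.

**[Choosing a level]** Call $c\in[M-r/2,M-r/4]$ *admissible* if
$$
\sum_{a\in A}\frac1{|u_a-c|}\le\frac Kr.\tag{13}
$$
The points within distance $r/(16|A|)$ of some $u_a$ with $a\in A$ have measure at most $r/8$. On the rest of the interval, the left-hand side of (13) has integral at most $2|A|\log(1+2|A|)=K/16$. By Markov's inequality, the admissible levels have measure at least $r/4-r/8-r/16=r/16$.

Fix an admissible $c$, and define
$$
F_a=\max\{f_a+c,\ g_a\},\qquad\mu=\min_{a\in\Pi}F_a .
$$
If $f_a\le r/4$, then $F_a\ge M\ge c+r/4$. Otherwise, $F_a>c+r/4$. The action attaining $M$ has $F_a=M$. Hence
$$
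c+r/4\le\mu\le M\le c+r/2.\tag{14}
$$
Every $b\notin A$ has $F_b\ge c+r\ge\mu+r/2$, so the minimizers of $F$ lie in $A$. If $g\ge s$ on $A$, this gives $\mu\ge s$. If $M\ge2r$, then (14) gives $\mu\ge M-r/4\ge s$. Put
$$
\lambda=\tfrac15\min\{\mu,r\}\ge s/5,\qquad U=\{a\in\Pi:F_a\le\mu+2\lambda\}\subset A .
$$

**[Perturbing the minimum]** Let $\mathcal K\subset[0,1]^\Pi$ be the convex hull of the origin and the columns of $\mathcal L$ restricted to $\Pi$. Apply Lemma 11 with
$$
Y=\Big\{\Big(\frac{F_a-\mu+\lambda y_a}{3\lambda}\Big)_{a\in U}:y\in\mathcal K\Big\},\qquad w_a=\frac r{K|u_a-c|}.
$$
The weights sum to at most one by (13). Comparing $y=0$ with the columns of $\mathcal L$ shows that $\rho_{ab}\ge\|\ell_a-\ell_b\|_\infty/6$. We obtain $a\in U$ and $y\in\mathcal K$ such that $\tilde F=F+\lambda y$ satisfies
$$
\tilde F_b-\tilde F_a\ge\frac\lambda{24}\min\{w_a,w_b\}\|\ell_a-\ell_b\|_\infty^2\quad\text{for all }b\in U.\tag{15}
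$$
Taking $b$ to be a minimizer of $F$ gives $\tilde F_a\le\mu+\lambda$. Therefore
$$
\tilde F_b-\tilde F_a>\lambda\quad\text{for all }b\in\Pi\setminus U.\tag{16}
$$

**[Finding an edge across the level]** Let $H\in\{f+c,\,g\}$ satisfy $H_a=F_a$. The minimum of $H$ is $c$ or $0$. By (14) and the choice of $\lambda$, we have $H_a\ge\mu>\min H+\lambda$. Thus $a$ does not minimize $H+\lambda y$.

Up to an additive constant, $H+\lambda y$ is a positive multiple of the expected loss vector of an outcome distribution. Lemma 1(a) therefore gives a neighbor $b$ of $a$ with $H_b+\lambda y_b<\tilde F_a$. Together with (15) and (16), this implies
$$
F_b-H_b>\tilde F_b-\tilde F_a\ge0 .
$$
The maximum defining $F_b$ is thus attained strictly by the other function. It follows that $c$ lies strictly between $u_a$ and $u_b$, and that $F_b-H_b=|u_b-c|$. Put $e=\{a,b\}$, $D=|u_a-u_b|$, and $t_e=\lambda+D$. Then
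$$
D>\tilde F_b-\tilde F_a,\qquad\operatorname{sl}_e\ge D\ge|u_a-c|\ge r/K .
$$

If $b\in U$, then $\min\{w_a,w_b\}\ge r/(KD)$, and (15) gives $\operatorname{sl}_e^2\ge\lambda r/(24K)$. If $b\notin U$, then (16) gives $\operatorname{sl}_e^2\ge D^2\ge\lambda r/K$. In either case we also have $\operatorname{sl}_e^2\ge Dr/K$, and so
$$
\frac{\operatorname{sl}_e^2}{t_e}\ge\frac r{25K}.\tag{17}
$$
Moreover, $g_a\le\tilde F_a\le\mu+\lambda$ and $g_b\le F_b\le H_b+D\le\tilde F_a+D$. Hence $g_e\le\mu+t_e$. Since $\mu=5\lambda\max\{1,\mu/r\}$ and $\mu\le M$, this gives $g_e\le6\max\{1,M/r\}t_e$.

**[Summing over levels]** If $D\le r$, then $t_e\le6r/5$, and (17) gives
$$
\frac{\operatorname{sl}_e^2}{t_e}\ge\frac D{\sqrt{t_e}}\sqrt{\frac r{25K}}\ge\frac D{6\sqrt K}.
$$
If $D>r$, then $\operatorname{sl}_e^2/t_e\ge D^2/t_e\ge5r/6$. In both cases,
$$
\frac{\operatorname{sl}_e^2}{t_e}\ge\frac{\min\{D,r\}}{6\sqrt K}.\tag{18}
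$$

Each admissible level lies in the open interval between the values of $u$ at the endpoints of its edge. Let $E$ be a minimal family of these edges whose intervals cover all admissible levels. For each $e\in E$, take $t_e$ from one level that produced it.

Two intervals with the same left endpoint, or the same right endpoint, are nested. By minimality, each action therefore lies in at most two edges of $E$. The lengths of the intervals sum to at least $r/16$, and so do these lengths truncated at $r$. Summing (18) over $E$ completes the proof. ∎

**Proof of Lemma 8.** Let $M$ be as in Lemma 12. If $M\le3B$, that lemma gives $s+(r/B)g_e\le5t_e+18t_e$, and the claim follows.

Suppose that $M>3B$. Put $\alpha=3B/M<1$ and $\nu''=(1-\alpha)\nu+\alpha\nu'$. The gap vector of $\nu''$ is
$$
g''=(1-\alpha)f+\alpha g-\beta,\qquad\beta=\min_a\big((1-\alpha)f_a+\alpha g_a\big)\in[0,B],
$$
where the upper bound on $\beta$ comes from $a_0$. Consequently, $\min\{g''_a:f_a\le r/4\}$ lies in $[2B,4B]$, and in particular it is at least $2r$.

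Apply Lemma 12 to $(\nu,\nu'')$ with $r$ in place of $s$. Its edges satisfy $t_e\ge r/5$ and $g''_e\le24(B/r)t_e$. Hence $\alpha g_e\le g''_e+B\le29(B/r)t_e$, and
$$
s+(r/B)g_e\le34\,t_e/\alpha .
$$
Since $\operatorname{sl}_e(\nu,\nu')=\operatorname{sl}_e(\nu,\nu'')/\alpha$, we obtain $\kappa_e\ge\operatorname{sl}_e(\nu,\nu'')^2/(34t_e)$. The two bounds of Lemma 12 now give the claim. ∎
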